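# Learnability of Quantified Formulas over Arbitrary Bases

Claude

*Autonomous unpublished manuscript*

## Abstract

A basis is a set of relations on a finite domain. We study the learnability of the formulas built from a basis by means of constants, conjunction and both quantifiers. The known dichotomy for this problem, whose dividing line is the existence of an edge polymorphism, requires the basis to be finite. We classify all bases, finite or infinite, measuring each relation by the size of its table. The dividing line is a weaker algebraic condition, which we call split unanimity. If it holds, the formulas are learnable in polynomial time with membership and equivalence queries. Otherwise, assuming local pseudorandom generators of polynomial stretch, even the existential formulas are not polynomially predictable with membership queries. Under this assumption, therefore, the clone of polymorphisms determines learnability without any finiteness hypothesis. For formulas with constants, this answers a question of Dalmau and Jeavons.

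## 1 Introduction

General formulas are hard to learn [2, 20], and a natural response is to restrict the relations from which they are built. Dalmau [12] classified the finite Boolean bases whose quantified formulas are learnable. Dalmau and Jeavons [13] moved to arbitrary finite domains. They proved that the learning complexity of a finite basis is determined by its polymorphisms, that coset generating and near-unanimity polymorphisms give learnability, and that dichotomies hold for minimal clones and for plain algebras.

The positive results were extended by Bulatov, Chen and Dalmau [10], and then by Idziak, Marković, McKenzie, Valeriote and Willard [17] to every basis with an edge polymorphism. Chen and Valeriote [11], building on a theorem of Barto [5], proved that all other finite bases are hard under cryptographic assumptions. Their negative result holds even without constants.

These theorems reach only countably many clones, whereas a domain with three elements already carries uncountably many. Dalmau and Jeavons name this as an obstacle to a full classification, and they ask whether finiteness is needed in their reduction between bases [13, footnote 2]. The finite classification does not simply carry over. Every finite part of a basis may have an edge polymorphism while the arity of that polymorphism, and with it the exponent of the known algorithm, is unbounded.

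We give the classification for all bases (Theorem 3). Its dividing line is the existence of a *split-unanimity system* of polymorphisms. Edge operations yield such systems, and so do the operations that characterize congruence 3-permutability. The resulting class is strictly larger than the edge class on every domain with at least two elements. Among the bases whose finite parts are all learnable, both outcomes occur. There is also a gain for finite bases: all those preserved by a given system are learned within one polynomial bound, however large their edge polymorphisms must be.

The main work is on the positive side, where concepts need not have small generating sets. We use membership queries to reduce a negative example to a short partial assignment that cannot be extended to a solution. A Helly argument then shows that the coordinates of this assignment come from a bounded number of atoms of the target, whatever its quantifier prefix.

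Several ingredients are borrowed. Our use of membership queries generalizes Angluin's algorithm for monotone formulas [1]. Hypotheses based on forks come from [10, 17], and the well-quasi-order argument in Lemma 8 comes from Aichinger, Mayr and McKenzie [3]. Lemmas 1 and 16 draw on the theory of absorption and of cube term blockers [6, 7, 22].

Section 2 fixes the formulas and the learning models. Section 3 introduces split unanimity, and Section 4 describes the relations that it preserves. Section 5 contains the learning algorithm. Section 6 proves the negative result and the dichotomy, and Section 7 specializes them to the Boolean domain.

## 2 Formulas and Learning Preliminaries

Throughout, $D$ is a fixed finite set with $|D|\ge2$, and $[n]=\{1,\dots,n\}$. A *basis* $\Gamma$ is any set of relations on $D$.

**Definition 1** An *atom* is a relation of $\Gamma$ applied to variables and elements of $D$. The class $\exists\forall\text{-Form}_C(\Gamma)$ is obtained from atoms by conjunction and by existential and universal quantification. Its subclass $\exists\text{-Form}_C(\Gamma)$ uses no universal quantifier. A formula with free variables among $x_1,\dots,x_n$ defines a subset of $D^n$. Its *size* is $n$ plus the sum of $r(|R|+1)$ over its atoms, where $R$ is the relation of the atom and $r$ is its rank.

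Thus relations are written as tables. For a finite basis this agrees, up to a polynomial, with the usual length. Other conventions for infinite bases are discussed in Section 6.2.

We use the two models of [13]. In *exact learning* [1], a membership query asks whether a tuple satisfies the target. An equivalence query proposes a hypothesis and receives a counterexample unless the hypothesis is correct. The learner must succeed in time polynomial in the size of the target. Our equivalence queries are improper: hypotheses are programs that can be evaluated in polynomial time.

In *prediction with membership queries* [2], the learner receives a size bound $s$, the example length $n$ and an accuracy $\epsilon$. It may ask membership queries and draw classified examples from an unknown distribution. It must then classify a fresh example, with no further queries and with error probability at most $\epsilon$. Its time is polynomial in $s$, $n$ and $1/\epsilon$. Exact learnability as above implies predictability.

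The negative results use the following standard assumption (see [4, 18]).

**Assumption (PRG)** For some constants $d$ and $\delta>0$ there are maps $\{0,1\}^\lambda\to\{0,1\}^{\lceil\lambda^{1+\delta}\rceil}$, each output bit depending on at most $d$ input bits, whose output on a random seed cannot be distinguished from a random string with non-negligible advantage by circuits of polynomial size.

## 3 Split-Unanimity Systems

### 3.1 Algebraic Preliminaries

Let $\mathbf A$ be the algebra on $D$ whose operations are the idempotent polymorphisms of $\Gamma$. We write $R\le\mathbf A^V$ if $R$ is a nonempty subuniverse of $\mathbf A^V$, where $V$ is finite. Every formula over $\Gamma$ defines a subuniverse. Conversely, every subuniverse is defined by an existential formula with constants over $\Gamma$ and equality [13, Theorem 8]. We write $r_K$ and $R_K$ for projections onto $K\subseteq V$.

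For operations $f$ and $g$, let $f*g$ denote $f(g(\bar x_1),\dots,g(\bar x_q))$, where the lists $\bar x_i$ are disjoint. We shall use the following published results.

* **(F1)** [16] A variety is congruence modular if it has the shifting property: whenever $\alpha\wedge\beta\le\delta$ are congruences, $(a,b),(c,d)\in\alpha$, $(a,c),(b,d)\in\beta$ and $(c,d)\in\delta$, we have $(a,b)\in\delta$.
* **(F2)** [14] In a congruence modular variety the commutator distributes over joins and lies below the meet. A quotient by a congruence above $[1,1]$ is affine, that is, its term operations are affine maps of a module.
* **(F3)** [8] A finite algebra in a congruence modular variety has, for each prime larger than its size, an idempotent term of that arity invariant under cyclic shifts.
* **(F4)** [5, 9, 19] If the polymorphisms of finitely many relations on $D$ generate a congruence modular variety, then for some $k\ge2$ they include a $(k+3)$-ary *parallelogram operation* $e$. It satisfies the $k$ identities
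$$e(x,x,y,z,y,\dots,y)=y,\qquad e(y,x,x,y,\dots,y,z,y,\dots,y)=y,$$
where on the right $z$ occupies any one of the last $k-1$ places. Having a parallelogram term is equivalent to having an edge term.
* **(F5)** [3, Lemma 3.2] Order the nonempty words over a finite alphabet by putting $w\preceq w'$ if $w'$ arises from $w$ by inserting letters, each after an earlier occurrence of the same letter. This is a well partial order. In particular, increasing chains of upward closed sets stabilize.

### 3.2 Definition and Examples

**Definition 2** A *split-unanimity (SU) system* consists of an operation $t$ of arity $m\ge2$ and operations $P_1,\dots,P_m$ of arity $2m-1$ such that, for every $l\in[m]$,
$$P_l(x_1,\dots,x_m;\ x_1,\dots,x_{l-1},x_{l+1},\dots,x_m)=t(x_1,\dots,x_m),$$
$$P_l(x,\dots,x;\ y,\dots,y)=y.$$

All these operations are necessarily idempotent.

An edge operation $t$ gives an SU system. For each $l$, one of its defining identities has the form $t(\dots)=y$, with arguments in $\{x,y\}$ and with $x$ in place $l$. To obtain $P_l$, fill the places of $x$ from the first list of variables and the places of $y$ from the second.

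A congruence 3-permutable variety has terms satisfying $f(x,y,y)=x$, $f(x,x,y)=g(x,y,y)$ and $g(x,x,y)=y$ [23]. They give the system
$$t(x_1,x_2)=g(x_1,x_2,x_2),\quad P_1(x_1,x_2;y)=g(x_1,x_2,y),\quad P_2(x_1,x_2;y)=f(y,x_1,x_2).$$

For a concrete example, fix $\bot\in D$. Let $\Gamma$ consist of all relations that contain every tuple in which $\bot$ occurs. Let $P_1(x,x';y)=P_2(x,x';y)$ be $y$ if $x=x'$ and $\bot$ otherwise. These operations preserve $\Gamma$ and form an SU system with $t(x,x')=P_1(x,x';x)$. There is no edge polymorphism, since $\Gamma$ contains $D^k\setminus\{(a,\dots,a)\}$ for all $k$ and all $a\ne\bot$.

### 3.3 Derived Operations

Until the end of Section 5 we assume that $\mathbf A$ has an SU system $t,P_1,\dots,P_m$. All constants depend only on $\mathbf A$. For a binary relation $E$, write $E[a]=\{w:(a,w)\in E\}$.

**Lemma 1** *Let $E$ be a subuniverse of a product of two powers of $\mathbf A$, and suppose that $E[a]\subseteq E[c]$. If $w_1,\dots,w_m\in E[c]$ and all but at most one of them lie in $E[a]$, then $t(w_1,\dots,w_m)\in E[a]$.*

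**Proof.** Let $w_l$ be the possible exception. Apply $P_l$ to the pairs $(c,w_i)$ for $i\in[m]$, followed by the pairs $(a,w_i)$ for $i\ne l$. ∎

**Lemma 2** *A variety with an SU system of terms is congruence modular.*

**Proof.** Assume the hypotheses of (F1), and let exponents denote repetition. Put $t_l=t(b^l,a^{m-l})$, and consider
$$u=P_l(d^{l-1},c^{m-l+1};b^{l-1},a^{m-l}),\qquad u'=P_l(d^{l},c^{m-l};b^{l-1},a^{m-l}).$$
Modulo $\beta$ we have $u\equiv t_{l-1}$ and $u'\equiv t_l$. Modulo $\alpha$ all four elements are congruent to $a$. Since $\alpha\wedge\beta\le\delta$ and $(u,u')\in\delta$, we get $(t_{l-1},t_l)\in\delta$. Finally, $t_0=a$ and $t_m=b$. ∎

**Lemma 3** *The algebra $\mathbf A$ has terms $\omega$, $\gamma$ and $p$, with $\omega$ of some arity $M\ge2$, such that*
$$\omega(x,\dots,x,y,x,\dots,x)=\gamma(x,y)=\gamma(x,\gamma(x,y))=p(y,x,x),\qquad p(x,x,y)=y,$$
*where $y$ may occupy any place of $\omega$.*

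**Proof.** Let $Q$ be the set of binary term operations $q(x,y)=p(y,x,x)$, where $p$ ranges over the terms with $p(x,x,y)=y$. This set is closed under the operations of $\mathbf A$ and contains $x$. It contains $t(x,\dots,y,\dots,x)$ with $y$ in place $l$, as witnessed by $p(u,v,w)=P_l(v,\dots,u,\dots,v;w,\dots,w)$. If $p$ witnesses $q\in Q$, then $p(q'(v,u),v,w)$ witnesses $q(x,q'(x,y))\in Q$ for every binary term $q'$.

Take a cyclic term $f$ of arity at least $m$. Substitute $t(x_i,\dots,x_{i+m-1})$ for its $i$th argument, reading indices cyclically. The resulting term $\omega_0$ is cyclic, and $\gamma_0(x,y)=\omega_0(y,x,\dots,x)$ belongs to $Q$. Some iterate $\gamma$ of $\gamma_0$ in its second argument satisfies $\gamma(x,\gamma(x,y))=\gamma(x,y)$, and this iterate is also in $Q$. Let $\omega$ be the corresponding power $\omega_0*\dots*\omega_0$. ∎

**Definition 3** A pair $(a,b)$ is a *fork of $R$ at $v$ over $K$* if there are $r,r'\in R$ with $r_K=r'_K$, $r_v=a$ and $r'_v=b$. For $K=\{u\}$ we say "over $u$". Two elements are *linked* at $v$ over $K$ if a sequence of such forks joins them.

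The forks form a reflexive symmetric subuniverse of $R_v^2$. Hence linkedness is a congruence of $R_v$, and by idempotence its classes are subuniverses.

**Lemma 4** *Let $R$ be a subuniverse of a finite power of an algebra in the variety of $\mathbf A$. Suppose that $a,b$ are linked at $v$ over $K$ and that $\gamma(a,b)=b$. Then for every $r\in R$ with $r_v=a$ there is $r'\in R$ with $r'_K=r_K$ and $r'_v=b$.*

**Proof.** Let $\tau$ be the relation of forks. If $(a,b)\in\tau^{2j}$, choose $u$ with $(u,a),(u,b)\in\tau^j$. Applying $p$ to $(u,b),(u,a),(a,a)$ gives $(a,b)\in\tau^j$. Repeated halving yields $(a,b)\in\tau$. If $w,w'$ witness this fork, take $r'=p(w',w,r)$. ∎

Put $\varphi_0(x,y)=y$, $\varphi_1(x,y)=\gamma(x,\gamma(y,x))$ and $\varphi_{j+1}(x,y)=\varphi_1(x,\varphi_j(x,y))$. Fix $j_0\ge1$ such that $\varphi=\varphi_{j_0}$ satisfies $\varphi(x,\varphi(x,y))=\varphi(x,y)$, and set $N=M^{j_0}$.

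We write $a\to b$, and call $(a,b)$ a *raising pair*, if $\varphi(a,b)=b$. A raising pair satisfies $\gamma(a,b)=b$, because $b$ has the form $\gamma(a,\cdot)$.

**Lemma 5** *There is a term $\psi$ with $\psi(x,x,y)=\psi(x,y,x)=x$ and $\psi(x,y,y)=\varphi(x,y)$.*

**Proof.** Let $\mathbf F$ be the free algebra on $x,y$. Let $E\le\mathbf F^3$ be generated by $(x,x,x)$, $(y,x,y)$ and $(y,y,x)$. We must show that $(\varphi(x,y),x,x)\in E$.

Let $\eta_1,\eta_2,\eta_3$ be the projection kernels of $E$. Both $\eta_1\vee\eta_2$ and $\eta_1\vee\eta_3$ identify all the generators, so by idempotence both equal $1$. By (F2), $[1,1]\le\eta_1\vee(\eta_2\wedge\eta_3)$. Hence $\mathbf F/\theta$ is affine, where $\theta$ is linkedness at $1$ over $\{2,3\}$.

On this quotient $\omega$ has the form $\sum_i\rho x_i$ with $M\rho=1$, and $\gamma(x,y)=x+\rho(y-x)$. The map $\rho$ is invertible, and $\rho^2=\rho$ by Lemma 3. So $\gamma(x,y)=y$ and $\varphi(x,y)=x$ on the quotient. Thus $x$ and $\varphi(x,y)$ are linked, and Lemma 4 applies to $(x,x,x)$. ∎

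## 4 Raising Maps

Let $R\le\mathbf A^V$. A *polynomial of $R$* is a family $h=(h_v)_{v\in V}$ of maps $D\to D$ of the form
$$h_v(a)=f(a,r^1_v,\dots,r^q_v),$$
where $f$ is a term and $r^1,\dots,r^q\in R$. It acts coordinatewise on each $D^K$ and preserves $R_K$. It *fixes* $v$ if $h_v$ is the identity, and it fixes a set if it fixes every member.

**Definition 4** A *raising map* is a polynomial with $a\to h_v(a)$ for all $v\in V$ and $a\in D$. For $T\subseteq V$, let $\mathcal M_T$ be the monoid generated by the raising maps that fix $T$. An element $g\in\mathcal M_T$ is *$T$-minimal* if, for every $v$, no element of $\mathcal M_T$ has a $v$-component with smaller image than $g_v$.

To obtain a $T$-minimal element, choose an optimal element for each $v$ and compose these. If $g$ is $T$-minimal and $h\in\mathcal M_T$, then $g_vh_v$ permutes $g_v(D)$. Therefore
$$\text{some positive power of }gh\text{ is the identity on every }g_v(D).\tag{1}$$

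Any polynomial $h$ can be *normalized* to the raising map $x\mapsto\varphi(x,h(x))$. This leaves $h_v(a)$ unchanged whenever $a\to h_v(a)$. The *meet* of two raising maps $h,h'$ is the normalization of $x\mapsto\psi(x,h(x),h'(x))$. It fixes every coordinate fixed by either map, and it sends $a$ to $b$ at $v$ whenever both maps do.

**Lemma 6** *Let $R\le\mathbf A^V$.*

*(a) If $a\to b$ and $a,b\in R_v$, there is a raising map $h$ with $h_v(a)=b$ that fixes every $u$ over which $(a,b)$ is a fork at $v$.*

*(b) Let $h$ be a raising map and let $r\in R$. Then $(r_v,h(r)_v)$ is a fork at $v$ over $u$ if and only if $(r_u,h(r)_u)$ is a fork at $u$ over $v$.*

**Proof.** (a) For $r,r'\in R$ with $r_v=a$ and $r'_v=b$, normalize $x\mapsto p(r',r,x)$. This map sends $a$ to $b$ at $v$ and fixes the coordinates where $r$ and $r'$ agree. Take the meet of all these maps.

(b) Suppose that the first pair is a fork. Lemma 4 gives $r'\in R$ with $r'_u=r_u$ and $r'_v=h(r)_v$. Then $r'$ and $h(r)$ witness the second fork. The converse is symmetric. ∎

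The next lemma says that a tuple with many separate repairs can be repaired by raising.

**Lemma 7** *Let $T,J\subseteq V$ be disjoint, with $|J|\ge N$, and let $z\in D^{T\cup J}$. Suppose that for each $j\in J$ some $r^j\in R_{T\cup J}$ agrees with $z$ outside $j$. Suppose also that, for at least one $j$, the elements $z_j$ and $r^j_j$ are linked at $j$ over $(T\cup J)\setminus\{j\}$. Then $h(z)\in R_{T\cup J}$ for some $h\in\mathcal M_T$.*

**Proof.** Put $P=R_{T\cup J}$ and $b_j=r^j_j$. We first transfer linkedness from $j$ to any other $j'\in J$. Let $\alpha,\beta,\rho$ be the kernels of the projections of $P$ onto $j$, onto $j'$, and onto the remaining coordinates. By hypothesis and modularity,
$$(r^j,r^{j'})\in\rho\wedge(\alpha\vee(\beta\wedge\rho))=(\rho\wedge\alpha)\vee(\beta\wedge\rho)\le\beta\vee(\alpha\wedge\rho).$$
This is the required linkedness at $j'$.

Let $\Lambda_j$ be the linkedness class of $z_j$. By Lemma 4, an entry $a\in\Lambda_j$ in place $j$ of a member of $P$ may be replaced by $\gamma(a,z_j)$ without leaving $P$.

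We claim that for every $U\subseteq J$ of size $M^i$, replacing $z_j$ by $\varphi_i(z_j,b_j)$ for all $j\in U$ gives a member of $P$. For $i=0$ this is the hypothesis. For the inductive step, divide $U$ into $M$ equal parts and take the tuple belonging to each part. Replace each entry $a$ on that part by $\gamma(a,z_j)$, and apply $\omega$ to the $M$ resulting tuples. The entry at $j\in U$ becomes $\gamma(z_j,\gamma(a,z_j))=\varphi_1(z_j,a)$, as required.

Now take $|U|=N$. For $j\in U$ the raising pair $z_j\to\varphi(z_j,b_j)$ lies in $\Lambda_j$. By Lemma 4 it is a fork over $(T\cup J)\setminus\{j\}$. Compose the maps that Lemma 6(a) supplies for these pairs. ∎

Although $\mathbf A$ need not have a parallelogram operation, one can be added without creating forks.

**Lemma 8** *There is a clone $\mathcal B$ on $D$, containing the terms of $\mathbf A$ and a parallelogram operation, with the following properties. For every $R\le\mathbf A^V$, the closure $R^+$ of $R$ under $\mathcal B$ satisfies $R^+_K=R_K$ whenever $|K|\le2N$. Moreover, $R^+$ and $R$ have the same forks at every coordinate over every set.*

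**Proof.** For $c\ge 2N$, let $\mathcal B_c$ be the clone of operations preserving all subuniverses of $\mathbf A^j$ with $j\le c$. By Lemma 2 and (F4) it has a parallelogram operation. It has the first property, since closure commutes with projection. We choose $c$ so as to obtain the second.

View the $d$-ary operations of $\mathcal B_c$ and of $\mathbf A$ as relations $F_c(d)$ and $F(d)$ with coordinate set $D^d$, ordered lexicographically. They coincide once $c\ge|D|^d$. Read a pair $(v,y)\in D^d\times D^d$ as a word over $D\times D$. For $a,b\in D$, let $U_c(a,b)$ be the set of words $(v,y)$ such that $(a,b)$ is not a fork of $F_c(d)$ at $y$ over
$$K(v,y)=\{v\}\cup\{y':y'<y\}.$$

This set is upward closed. Indeed, if $(v,y)\preceq(\tilde v,\tilde y)$, define a map $\mu$ on $D^d$ that fills each inserted position by copying the first position carrying the same letter. It is strictly increasing and sends $v,y$ to $\tilde v,\tilde y$. If $f,f'$ witness the fork for the longer word, then $f\mu,f'\mu$ witness it for the shorter one.

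The sets $U_c(a,b)$ increase with $c$. By (F5) we can fix $c\ge2N$ beyond which they are all constant. Put $\mathcal B=\mathcal B_c$. For every $d$, the relations $F=F(d)$ and $F^+=F_c(d)$ then have the same forks at $y$ over $K(v,y)$.

Fix $v$, and let $g$ be $\{v\}$-minimal for $F$. We claim that $g(F^+)\subseteq F$. Otherwise take $z\in g(F^+)\setminus F$, and the least $y$ such that no member of $F$ agrees with $z$ on $K(v,y)\cup\{y\}$. Some $r\in F$ agrees with $z$ on $K(v,y)$. So $(r_y,z_y)$ is a fork over that set in $F^+$, and hence in $F$.

Choose a minimal $J\subseteq\{y':y'\le y\}\setminus\{v\}$ with $z_{\{v\}\cup J}\notin F_{\{v\}\cup J}$. Then $y\in J$, and $|J|\ge N$ because small projections agree. By Lemma 7, some $h\in\mathcal M_{\{v\}}$ sends $z_{\{v\}\cup J}$ into $F_{\{v\}\cup J}$. By (1), this tuple was already there. This contradiction proves the claim.

If $u,u'\in F^+$ witness a fork at $v$ over any set, then $g(u),g(u')\in F$ witness it too. Finally, list an arbitrary $R$ as $r^1,\dots,r^d$. Then $R$ and $R^+$ are obtained from $F$ and $F^+$ by reading the coordinates $(r^1_v,\dots,r^d_v)$ for $v\in V$. So they also have the same forks. ∎

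We fix $\mathcal B$, together with $e$ and $k$ as in (F4). The polynomials of $R$ preserve $R^+$.

**Lemma 9** *Let $g$ be $T$-minimal for $R$, and let $z\in R^+$ satisfy $z_v\in g_v(D)$ for all $v\in Y$. If $z_{T\cup Y}\notin R_{T\cup Y}$, then $z_{T\cup J}\notin R_{T\cup J}$ for some $J\subseteq Y\setminus T$ with $|J|<N$. In particular, $g(R^+)\subseteq R$ when $|T|\le N$.*

**Proof.** Take a minimal $J\subseteq Y\setminus T$ with $z_{T\cup J}\notin R_{T\cup J}$. Minimality supplies tuples $r^j$ as in Lemma 7. Each $(z_j,r^j_j)$ is a fork of $R^+$ over $(T\cup J)\setminus\{j\}$, and hence a fork of $R$. If $|J|\ge N$, Lemma 7 and (1) give $z_{T\cup J}\in R_{T\cup J}$, a contradiction. For the last statement take $Y=V$, and recall that projections onto at most $2N$ coordinates agree. ∎

## 5 Learnability Results

**Theorem 1** *If $\Gamma$ has an SU system of polymorphisms, then $\exists\forall\text{-Form}_C(\Gamma)$ is polynomially learnable with membership and improper equivalence queries.*

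We divide the proof into three parts. We count certain sets of coordinates, show how membership queries find them, and then assemble the algorithm. Put $c_0=N+|D|^{|D|N}$.

**Definition 5** Let $R\le\mathbf A^n$. A set $K\subseteq[n]$ is an *obstruction* of $R$ if there are $z\in D^K\setminus R_K$ and $I\subseteq K$, with $|K\setminus I|\le c_0$, such that every $i\in I$ has a path $z_i\to\dots\to b_i$ with two properties:

1. each step is a fork of $R$ at $i$ over every $j\in([i-1]\cup K)\setminus\{i\}$;
2. replacing $z_i$ by $b_i$ in $z$ gives a member of $R_K$.

### 5.1 Counting Obstructions

Let $S\le\mathbf A^V$, where $[n]\subseteq V$. For $v\in V$ and $a\in S_v$, let $\mathrm{Lead}(v,a)$ be the set of $i\in[n]$ such that some pair $a\to b$, with $b\in S_v$, is a fork at $v$ over each $j\in[i-1]$ but not over $i$. Each $b\ne a$ contributes at most one index, so $|\mathrm{Lead}(v,a)|<|D|$. For $\sigma\in S_Y$, put
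$$\mathrm{Lead}(\sigma)=\bigcup_{v\in Y}\mathrm{Lead}(v,\sigma_v).$$
A raising pair in $S_i$ is *leading at $i$* if it is a fork at $i$ over each $j\in[i-1]$.

**Lemma 10** *Let $u\in S$. Then $i\in\mathrm{Lead}(v,u_v)$ if and only if some pair $u_i\to b$ is leading at $i$ and is not a fork at $i$ over $v$.*

**Proof.** In either direction, use Lemma 6(a) to realize the given pair by a raising map $h$ fixing $[i-1]$. The tuples $u$ and $h(u)$ witness the required forks over $[i-1]$ at the other coordinate. Lemma 6(b) gives the remaining condition. ∎

**Lemma 11** *For $\sigma\in S_Y$ we have $|\mathrm{Lead}(\sigma)|\le|D|\log_2|S_Y|$.*

**Proof.** Extend $\sigma$ to $u\in S$, and put $\Lambda=\mathrm{Lead}(\sigma)$. For each $i\in\Lambda$, Lemma 10 gives a leading pair $u_i\to b_i$ that is not a fork over $Y$. Let $h^i$ be its map from Lemma 6(a).

If $h^i$ does not fix $j\in\Lambda\setminus\{i\}$, then $i<j$, and $i\in\mathrm{Lead}(j,u_j)$ by Lemma 10. For each $j$ there are fewer than $|D|$ such indices $i$. Greedy colouring in increasing order therefore gives $\Lambda'\subseteq\Lambda$ of size at least $|\Lambda|/|D|$ such that $h^i$ fixes $\Lambda'\setminus\{i\}$ for all $i\in\Lambda'$.

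For $U\subseteq\Lambda'$, apply the maps $h^i$ with $i\in U$ to $u$. The result has entry $b_i$ for $i\in U$ and entry $u_i$ for $i\in\Lambda'\setminus U$. If two of these tuples agreed on $Y$, some $(u_i,b_i)$ would be a fork over $Y$. Hence $2^{|\Lambda'|}\le|S_Y|$. ∎

The following lemma is the central step. A *constraint* with scope $Y\subseteq V$ is a subuniverse of $\mathbf A^Y$.

**Lemma 12** *There is a constant $c_1$ with the following property. Let $S\le\mathbf A^V$ be the solution set of a family of constraints, and let $K$ be an obstruction of $S_{[n]}$. Then all but $c_1$ elements of $K$ are covered by at most $m-1$ sets $\mathrm{Lead}(\sigma)$, where each $\sigma$ belongs to $S_Y$ for the scope $Y$ of some constraint.*

**Proof.** Take $z$, $I$ and the paths from Definition 5. We may assume $I\neq\emptyset$. For $U\subseteq I$, let $z^U$ be $z$ with $b_i$ in each place $i\in U$. Choose $u^i\in S$ extending $z^{\{i\}}$.

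For a scope $Y$, let $I(Y)$ consist of those $i\in I$ for which some step of the path fails to be a fork of $S$ over some $v\in Y$. Apply Lemma 6(a) in $S$ to the steps of the path of $i$, and compose the resulting maps. We obtain a polynomial $h^i$ that sends $z_i$ to $b_i$ at $i$, fixes $K\setminus\{i\}$, and fixes every scope $Y$ with $i\notin I(Y)$.

Fix $i_0\in I$. For every scope $Y$,
$$I(Y)\subseteq\mathrm{Lead}(u^{i_0}_Y)\cup\{i_0\}.\tag{2}$$
To see this, let $i\in I(Y)\setminus\{i_0\}$, and let $a\to a'$ be the first step of its path that fails to be a fork over some $v\in Y$. The maps of the earlier steps turn $u^{i_0}$ into a member of $S$ with the same entries on $Y$ and with $a$ at $i$. Lemma 10 now gives (2).

By (2), it suffices to find at most $m-1$ sets $I(Y)$ that cover all but $k|D|^{(m-1)N}$ elements of $I$. Suppose that this is impossible. We shall derive a contradiction with $z\notin S_K$.

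Let $W=\{w\in S^+:w_K=z\}$. For a scope $Y$, let $H_Y$ be a composition of the maps $h^i$ with $i\in I\setminus I(Y)$. It fixes $Y$ and sends $z$ to $z(Y)=z^{I\setminus I(Y)}$. For $J\subseteq Y$ with $|J|<N$, put
$$E_J=\{(u_K,u_J):u\in S\},\qquad\Omega(Y,J)=\{w\in W:w_J\in E_J[z(Y)]\}.$$

*Claim 1. Any $m-1$ of the sets $\Omega(Y,J)$ have a common element.*

Let $J^*$ be the union of their sets $J$. More than $k|D|^{|J^*|}$ indices of $I$ lie outside all their sets $I(Y)$. Hence there is a set $I^*$ of $k$ such indices for which the tuples $u^i$ have the same restriction $\sigma$ to $J^*$. For each nonempty $U\subseteq I^*$, start from some $u^i$ with $i\in U$ and apply $h^j$ for the other $j\in U$. This gives a member of $S$ equal to $z^U$ on $K$ and to $\sigma$ on $J^*$.

Assign the $k$ identities of $e$ to the indices $i\in I^*$, reading the variable $y$ as $z_i$ and the other two variables as $b_i$. Every argument place holds a variable other than $y$ in some identity. So every argument can be filled with one of the tuples just constructed. Applying $e$ gives $w\in W$ with $w_{J^*}=\sigma$. For each chosen pair $(Y,J)$ and any $i\in I^*$, applying to $u^i$ the maps $h^j$ with $j\in I\setminus(I(Y)\cup\{i\})$ shows that $\sigma_J\in E_J[z(Y)]$. Thus $w$ is a common element.

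*Claim 2. If $w^1,\dots,w^m\in W$ and all but at most one lie in $\Omega(Y,J)$, then $t(w^1,\dots,w^m)\in\Omega(Y,J)$.*

Let $g$ be $J$-minimal for $S$. Since $g$ fixes $J$ and preserves $S$, we have $E_J[z(Y)]\subseteq E_J[g(z(Y))]$. For every $w\in W$, Lemma 9 gives $gH_Y(w)\in S$, so $w_J\in E_J[g(z(Y))]$. Lemma 1 proves the claim.

It follows that all the sets $\Omega(Y,J)$ have a common element. Indeed, suppose that any $q\ge m-1$ of them meet, and consider $q+1$ of them. For $l\in[m]$ choose $w^l$ in all of these except possibly the $l$th. By Claim 2, $t(w^1,\dots,w^m)$ lies in all $q+1$.

Let $g$ now be $K$-minimal for $S$. It preserves each $\Omega(Y,J)$, so there is a common element $w$ in the image of $g$. Since $z\notin S_K$, the tuple $w$ violates a constraint, say one with scope $Y$. The tuple $H_Y(w)\in S^+$ equals $w$ on $Y$ and $z(Y)$ on $K$. Lemma 9, applied to it with $T=K$, gives $J\subseteq Y$ with $|J|<N$ and $w_J\notin E_J[z(Y)]$. This contradicts $w\in\Omega(Y,J)$. ∎

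**Lemma 13** *Let $R\le\mathbf A^n$ be defined by a quantified formula of size $s$ whose relations are subuniverses of powers of $\mathbf A$. Then the number of pairs $(K,x)$, with $K$ an obstruction of $R$ and $x\in D^K$, is bounded by a fixed polynomial in $s$.*

**Proof.** Put the formula in prenex form, with variable set $V\supseteq[n]$. We expand its universal quantifiers. For each assignment $\alpha$ to the universal variables and each $v\in V$, introduce a copy $v^\alpha$. Identify $v^\alpha$ with $v^\beta$ when $\alpha$ and $\beta$ agree on the universal variables quantified no later than $v$. A free variable has a single copy, which we identify with it.

For every $\alpha$, impose each atom on the copies $v^\alpha$, and impose $y^\alpha=\alpha(y)$ for each universal variable $y$. The solution set $S$ of these constraints satisfies $S_{[n]}=R$. Call $(u_{v^\alpha})_{v\in V}$ a *branch* of $u\in S$. Let $S'\le\mathbf A^V$ be generated by all branches of all solutions. Every member of $S'$ satisfies every atom.

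Let $a\to b$ with $a,b\in S_{v^\alpha}$, and let $i\in[n]$. We show that this pair is a fork of $S$ at $v^\alpha$ over $i$ exactly when it is a fork of $S'$ at $v$ over $i$. One direction follows by taking branches. For the other, the $\alpha$-branches show that the pair is a fork of $S'$ over every universal variable. By Lemma 6(a), some raising map $h$ of $S'$ sends $a$ to $b$ at $v$ and fixes $i$ and all universal variables. Take $u\in S$ with $u_{v^\alpha}=a$, and apply $h_y$ at every copy of every variable $y$. Each branch stays in $S'$, and the universal entries are unchanged. So the result is in $S$, and together with $u$ it witnesses the fork.

Consequently, $\mathrm{Lead}(v^\alpha,a)$ computed in $S$ is contained in $\mathrm{Lead}(v,a)$ computed in $S'$. The constraints $y^\alpha=\alpha(y)$ have empty Lead sets. There are at most $s$ pairs $(Y,\sigma)$ with $Y$ the variable set of an original atom and $\sigma\in S'_Y$. By Lemma 11, each has a Lead set of size at most $|D|\log_2s$. By Lemma 12, the number of pairs $(K,x)$ is therefore at most
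$$(n+1)^{c_1}\,(s+1)^{m-1}\,(|D|+1)^{c_1+(m-1)|D|\log_2s},$$
which is polynomial in $s$. ∎

### 5.2 Finding Obstructions

**Lemma 14** *Let $Z\subseteq R\le\mathbf A^n$, and suppose that $Z_{\{i,j\}}$ generates $R_{\{i,j\}}$ for all $i,j$. Given $Z$ and $T$, a $T$-minimal element for $R$ can be computed in polynomial time.*

**Proof.** Store a polynomial as $n$ maps $D\to D$. On two coordinates $i,j$, every polynomial of $R$ agrees with one obtained from a term of arity at most $|D|^2+1$, using as constants one member of $Z$ for each element of $Z_{\{i,j\}}$. These polynomials can be listed and normalized.

Fix $j$ and a map $\kappa:D\to D$. For each $i\in T$, look for a listed raising map that fixes $i$ and has $j$-component $\kappa$. If all are found, take their meet. For empty $T$, look only for the component $\kappa$. This realizes, by raising maps fixing $T$, the $j$-components of all generators of $\mathcal M_T$.

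These components generate a monoid of bounded size. We can therefore find a product whose $j$-component has the least possible image size. Compose these products over all $j$. ∎

The following procedure takes a tuple $x\in R^+\setminus R$.

```
Procedure Reduce(x)
  T := [n];  z := x
  for i := n downto 1 do
      compute a (T \ {i})-minimal element g
      if a membership query shows that g(z) is not in R then
          z := g(z);  T := T \ {i}
  return T
```

**Lemma 15** *If Reduce$(x)$ returns $T$, there is $J$ with $|J|<N$ such that $K=T\cup J$ is an obstruction of $R$ and $x_K\notin R_K$.*

**Proof.** Throughout the procedure, $z$ lies in $R^+\setminus R$ and in the image of a $T$-minimal element. Initially that element is the identity. For the final $T$ and $z$, Lemma 9 gives $J$ disjoint from $T$ with $|J|<N$ and $z_K\notin R_K$. Since $z$ is the image of $x$ under a polynomial, also $x_K\notin R_K$.

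For a raising map $h$, let $F(h)$ be the set of coordinates fixed by at least one raising map that has the same components as $h$ on $J$. Taking meets gives one such map $\hat h$ that fixes all of $F(h)$. Let $L$ consist of the least elements of the nonempty sets $[n]\setminus F(h)$. Since $F(h)$ depends only on the components on $J$, we have $|L|\le|D|^{|D|N}$. Put $I=T\setminus L$, so that $|K\setminus I|\le c_0$.

Let $i\in I$, and let $T'=[i]\cup T$ and $z'$ be the values of the variables when $i$ was examined. The element $g$ tried at that moment satisfies $g(z')\in R$. Write $g=h^q\cdots h^1$, where the raising maps $h^j$ fix $T'\setminus\{i\}$. Each $F(h^j)$ contains $[i-1]$, so it contains $i$ because $i\notin L$. Hence each $\hat h^j$ fixes $T'$.

Consider the path starting at $a_0=z_i=z'_i$ and given by $a_j=h^j_i(a_{j-1})$. Its elements lie in $R_i$. If $u\in R$ has $u_i=a_{j-1}$, then $\hat h^j(u)$ and $h^j(u)$ show that $a_{j-1}\to a_j$ is a fork over $(T'\setminus\{i\})\cup J$. This is the first property in Definition 5.

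For the second, put $\hat g=\hat h^q\cdots\hat h^1\in\mathcal M_{T'}$. By (1), there is $f\in\mathcal M_{T'}$ with $f\hat g(z')=z'$. The later iterations give $f'\in\mathcal M_T$ with $f'(z')=z$. Since $g$ and $\hat g$ agree on $K\setminus\{i\}$, the tuple $f'fg(z')\in R$ agrees with $z$ there. Its entry at $i$ is $a_q$. ∎

### 5.3 The Learning Algorithm

**Proof of Theorem 1.** Let $R$ be the target, defined by a formula of size $s$. The learner first proposes the empty set. Unless this is correct, it obtains $n$ and a positive example. From then on it keeps three objects:

* the set $Z$ of positive counterexamples;
* a list $\mathcal L$ of partial assignments, initially empty;
* a table, initially empty, with keys $(i,I,a,b)$, where $I\subseteq[n]\setminus[i]$ and $|I|=k-1$. The entry for such a key is a pair $r,r'$ that agrees on $[i-1]\cup I$ and has $r_i=a$ and $r'_i=b$.

Every tuple in the table will belong to the closure $Z^+$ of $Z$ under $\mathcal B$.

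*Hypotheses.* Given $x\in D^n$, we try to construct tuples $w(i,I)\in Z^+$ that agree with $x$ on $[i]\cup I$. Here $0\le i\le n$, $I\subseteq[n]\setminus[i]$ and $|I|<k$. Let $w(0,I)$ be the first member of $Z$ that agrees with $x$ on $I$. For $i\ge1$ and $|I|<k-1$, let $w(i,I)=w(i-1,I\cup\{i\})$.

For $i\ge 1$ and $I=\{j_1,\dots,j_{k-1}\}$, put $u=w(i-1,I)$ and $u^l=w(i-1,(I\cup\{i\})\setminus\{j_l\})$. Look up the pair $r,r'$ with key $(i,I,u_i,x_i)$, and put
$$w(i,I)=e(u,r,r',u,u^1,\dots,u^{k-1}).$$
The first identity of $e$ gives agreement with $x$ at $i$. The others give agreement on $[i-1]\cup I$.

Call $x$ *derivable* if no required example or table entry is missing. In that case $x=w(n,\emptyset)\in Z^+$. The hypothesis accepts $x$ if $x$ is derivable and every member of $\mathcal L$ extended by $x$ is also extended by some member of $Z$. It can be evaluated in time polynomial in $n$ and the stored data.

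*Positive counterexamples.* Add $x$ to $Z$. If its derivation stopped at a missing table entry, also store $(u,x)$ under that key. Each positive counterexample thus fills a table entry, supplies a new projection onto fewer than $k$ coordinates, or extends a member of $\mathcal L$ that no example extended before. Their number is $O(n^k)+|\mathcal L|$.

*Negative counterexamples.* Divide the run into phases during which the binary projections of $Z$ do not change. There are $O(n^2)$ phases. Within a phase, let $R^*$ consist of the members of $R$ whose projection onto each $\{i,j\}$ lies in the subuniverse generated by $Z_{\{i,j\}}$. Then $Z\subseteq R^*$, and Lemma 14 applies to $R^*$. Also, $R^*$ is defined by a formula of size $s+O(n^2)$ of the kind allowed in Lemma 13.

The clone $\mathcal B$ preserves the added binary relations. So $R$ and $R^*$ have the same intersection with $(R^*)^+$. A negative counterexample $x$ is derivable, and therefore lies in $(R^*)^+\setminus R^*$. The learner runs Reduce$(x)$ for $R^*$. All its queries lie in $(R^*)^+$, where the oracle for $R$ gives the correct answers. If the result is $T$, the learner adds to $\mathcal L$ all restrictions $x_{T\cup J}$ with $|J|<N$.

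By Lemma 15, one of these is a tuple $x_K\notin R^*_K$ on an obstruction $K$ of $R^*$. No member of $Z$ extends it. Since $x$ was accepted, this partial assignment was not already in $\mathcal L$. By Lemma 13, each phase has only polynomially many negative counterexamples. Each adds $O(n^N)$ members to $\mathcal L$.

Hence the total number of counterexamples is polynomial in $s$, and each is processed in polynomial time. ∎

The learner uses only finitely many operation tables. It needs no effective presentation of $\Gamma$.

## 6 Non-learnability Results

We now drop the assumption that $\mathbf A$ has an SU system.

**Theorem 2** *Assume (PRG). If $\Gamma$ has no SU system of polymorphisms, then $\exists\text{-Form}_C(\Gamma)$ is not polynomially predictable with membership queries.*

### 6.1 Expressing a Pseudorandom Function

Let $X$ be the free algebra on two generators $a,c$ in the variety of $\mathbf A$. We represent its elements by their values on the pairs of distinct elements of $D$, which is faithful by idempotence. Thus $X$ is a relation of fixed rank, with no constant coordinate and no two equal coordinates. A variable ranging over $X$ stands for a block of variables over $D$.

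**Lemma 16** *Suppose that $\mathbf A$ has no SU system. There is $C\subseteq X$, with $c\in C$ and $a\notin C$, such that the following holds. For every $k\ge3$ there is a finite $\Gamma_k\subseteq\Gamma$ such that, for all disjoint nonempty finite sets $J_1,\dots,J_k$, the condition*
$$\bigwedge_{l}\bigwedge_{j\in J_l}x_j\in X\quad\wedge\quad\bigvee_{l}\bigwedge_{j\in J_l}x_j\in C\tag{3}$$
*is defined in $\exists\text{-Form}_C(\Gamma_k)$ with $O_k(\sum_l|J_l|)$ atoms. The relation $X$ is also definable in this class.*

**Proof.** Consider subuniverses $E\le X\times W$, where $W$ is any algebra in the variety. Say that $w$ *sees* a set $B\subseteq X$ if $B\times\{w\}\subseteq E$. By idempotence, an element that sees $\{a,c\}$ sees $X$.

A term $f$ of arity at least two *works for* $C$ if, for every such $E$, the element $f(w_1,\dots,w_q)$ sees $X$ whenever all $w_i$ see $C$ and all but at most one see $X$. If $f$ or $g$ works for $C$, then so does $f*g$. Indeed, if $g$ works, all the inner values see $X$. If $f$ works, we use that all the inner values see $C$ and all but at most one see $X$.

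Let $W_k$ be the free algebra on $y_1,\dots,y_k$. For $l\in[k]$, let $E_l^C\le X\times W_k$ be generated by
$$(X\times\{y_i:i\ne l\})\ \cup\ (C\times\{y_l\}).$$
The relation $E_l^{\{c\}}$ is generated by the pairs $(c,y_i)$ for $i\in[k]$ and $(a,y_i)$ for $i\ne l$. If a $k$-ary term $t$ worked for $\{c\}$, then $(a,t)$ would lie in each of these relations. The terms $P_l$ producing it from the generators would form an SU system with $t$. So no term works for $\{c\}$.

Choose a maximal set $C$ containing $c$ for which no term works. Then $a\notin C$. For each $b\notin C$ some term works for $C\cup\{b\}$. The $*$-product $f$ of these terms works for all these sets.

We claim that (3) is equivalent to
$$\exists w\ \bigwedge_l\bigwedge_{j\in J_l}E_l^C(x_j,w).\tag{4}$$
If the $l$th disjunct of (3) holds, take $w=y_l$. Conversely, suppose that (4) holds with witness $g\in W_k$ and that no disjunct holds. Then there are $b_l\notin C$ with $(b_l,g)\in E_l^C$ for every $l$.

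Take any $E$, and elements $w_1,\dots,w_k$ that see $C$, all except possibly $w_l$ seeing $X$. The homomorphism $y_i\mapsto w_i$ carries $E_l^C$ into $E$. So $g(w_1,\dots,w_k)$ sees $C\cup\{b_l\}$. It follows that $f*g$ works for $C$, a contradiction.

Replace each $E^C_l$ in (4) by a fixed existential definition over $\Gamma$, constants and equality. This gives the required number of atoms, and it remains to remove equality. Since $k\ge3$, any values in $X$ for two blocks extend to a solution of (3), by giving the other blocks the value $c$. Hence no chain of equality atoms connects two distinct free variables, a free variable and a constant, or two distinct constants. All equality atoms can therefore be eliminated by substitution. The same applies to a definition of $X$. ∎

The reduction below uses the tree construction of Goldreich, Goldwasser and Micali [15] at constant depth. It encodes seed positions in the manner of Daniely and Vardi [21]. Placing public intermediate values in the examples is an idea of Kearns and Valiant [20], and rejecting malformed queries is in the spirit of Angluin and Kharitonov [2].

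**Proof of Theorem 2.** Compose the generator with itself a constant number of times and truncate. This gives a pseudorandom generator $G:\{0,1\}^\lambda\to\{0,1\}^{\lambda^2}$ of some constant locality $d$. Divide its output into blocks $G_1,\dots,G_\lambda$ of length $\lambda$.

Let $r$ be a constant, to be chosen later. For a seed $\kappa$ and $\xi=(i_1,\dots,i_r,j)\in[\lambda]^{r+1}$, let $F_\kappa(\xi)$ be bit $j$ of $G_{i_r}(\cdots G_{i_1}(\kappa)\cdots)$. The table of $F_\kappa$ is computed by polynomially many applications of $G$. Replacing their outputs by random strings one at a time, level by level, shows that the whole table is pseudorandom.

Associate with $\xi$ a labelled $d$-ary tree of depth $r$. The root carries the position $j$. A node at depth $h<r$ that carries position $j'$ also carries the Boolean function computing bit $j'$ of $G_{i_{r-h}}$. Its children carry the $d$ positions read by that function. These labels do not depend on $\kappa$. Evaluating the tree on the seed bits named by its leaves gives $F_\kappa(\xi)$.

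The *transcript* of $\xi$ lists $i_1,\dots,i_r$ and all the labels, each written twice. For large $\lambda$ it is a word in $[\lambda]^k$, where $k\ge 3$ depends only on $r$ and $d$. Distinct transcripts differ in at least two places.

Call a product $B_1\times\dots\times B_k\subseteq[\lambda]^k$ a *box*. Being a transcript is a conjunction of constantly many conditions on at most three entries. So the words that are not transcripts form a union of $O_r(\lambda^3)$ boxes.

Add one box for each choice of node functions and leaf bits that makes the tree evaluate to $1$. This box prescribes the functions, and restricts each leaf to the positions where $\kappa$ has the chosen bit. There are $O_r(1)$ such boxes. The union $U_\kappa$ of all our boxes consists of the non-transcripts and the transcripts of those $\xi$ with $F_\kappa(\xi)=1$.

Take variables $x_{l,j}$ over $X$, for $l\in[k]$ and $j\in[\lambda]$. Let $\Phi_\kappa$ state that they all lie in $X$ and, for each nonempty box, that (3) holds with $J_l=\{l\}\times B_l$. By Lemma 16, $\Phi_\kappa$ has $O_r(\lambda^4)$ atoms from a finite set of relations depending only on $r$. For large $\lambda$ its size is at most $\lambda^5$. An assignment $x$ over $X$ satisfies it exactly when
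$$B(x)=\prod_{l}\{j:x_{l,j}\notin C\}$$
is disjoint from $U_\kappa$.

To generate an example, choose $\xi$ uniformly. Put $x_{l,j}=a$ if entry $l$ of its transcript is $j$, and put $x_{l,j}=c$ otherwise. The classification of this example is $1-F_\kappa(\xi)$.

A membership query can be answered by reading at most one table entry. If some block is outside $X$, or if $B(x)$ contains a non-transcript, the answer is no. This can be tested in polynomial time because $k$ is constant. Otherwise $B(x)$ has at most one element, since a larger box contains two words differing in only one place. If $B(x)$ is empty, the answer is yes. If it consists of the transcript of $\xi$, the answer is $1-F_\kappa(\xi)$.

Suppose now that a predictor exists. With $\epsilon=1/4$ it runs in time at most $(s+n)^q$ for some $q$ that does not depend on $r$. Choose $r=5q$. Given a table of $\lambda^{r+1}$ bits, simulate the predictor as above, stopping it at its time bound, and test whether its prediction agrees with the table.

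For the table of $F_\kappa$ the test succeeds with probability at least $3/4$. For a random table only $O(\lambda^{5q})$ entries are read before the prediction, so it succeeds with probability at most $1/2+O(1/\lambda)$. The simulation has polynomial size, contradicting (PRG). ∎

### 6.2 The Dichotomy

Theorems 1 and 2 together give the classification.

**Theorem 3** *(Dichotomy Theorem for arbitrary bases) Let $\Gamma$ be any set of relations on a finite domain. If $\Gamma$ has an SU system of polymorphisms, then $\exists\forall\text{-Form}_C(\Gamma)$ is polynomially learnable with membership and improper equivalence queries. Otherwise, assuming (PRG), $\exists\text{-Form}_C(\Gamma)$ is not polynomially predictable with membership queries.*

For finite $\Gamma$, Lemma 2 and (F4) show that the condition is equivalent to having an edge polymorphism, in agreement with [11, 17]. For general $\Gamma$, the theorem removes the finiteness hypothesis from parts 2 and 3 of [13, Theorem 9].

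**Corollary 1** *Assume (PRG). Let $\Gamma$ and $\Gamma_0$ be arbitrary bases such that every idempotent polymorphism of $\Gamma$ preserves $\Gamma_0$. If $\exists\text{-Form}_C(\Gamma)$ is polynomially predictable with membership queries, then so is $\exists\forall\text{-Form}_C(\Gamma_0)$.*

**Proof.** By Theorem 2, $\Gamma$ has an SU system. It preserves $\Gamma_0$, so Theorem 1 applies. ∎

Theorem 2 holds whatever lengths are assigned to the names of the relations, because its proof uses only finitely many relations for each exponent $q$. Corollary 1, in contrast, fails if relations may have arbitrary succinct names. Let $\Gamma$ consist of the clauses $x_1\vee\dots\vee x_k$, each with its usual length. Its formulas reduce to monotone CNF formulas of no greater length, which are learnable [1]. Let $\Gamma_0$ consist of the monotone Boolean relations, named by monotone formulas. Every idempotent polymorphism of $\Gamma$ preserves $\Gamma_0$. Yet the proof of Theorem 2, with $X=\{0,1\}$ and $C=\{1\}$, shows that $\Gamma_0$ is hard.

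Bases with an edge polymorphism need no membership queries [17]. For the remaining bases in Theorem 1, removing these queries would solve the well-known problem of learning juntas [24].

**Proposition 1** *Suppose that $\Gamma$ has no edge polymorphism and that $\exists\text{-Form}_C(\Gamma)$ is polynomially predictable without membership queries. Then Boolean functions depending on $k$ of $n$ variables are predictable from random examples in time $f(k)\,\mathrm{poly}(n,1/\epsilon)$, for some function $f$.*

**Proof.** By [22], a finite idempotent algebra without an edge term has sets $\emptyset\ne C\subsetneq B$ such that $B^k\setminus(B\setminus C)^k$ is a subuniverse for every $k$. For $k\ge3$ this relation is definable without equality, as in Lemma 16. Use one variable for each Boolean literal, representing truth by an element of $C$ and falsity by an element of $B\setminus C$. A function of $k$ variables is a conjunction of at most $2^k$ clauses of width $k$. It therefore becomes a formula whose size is $2n$ plus a function of $k$. ∎

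## 7 The Boolean Case Revisited

On two elements, Post's lattice [25] makes the condition explicit. The abstract of the conference version of [13] announces an extension of the Boolean dichotomy to infinite bases. We have not compared that extension with the statement below, and we claim no priority for this special case.

**Corollary 2** *A Boolean basis falls on the learnable side of Theorem 3 if and only if it is preserved by a near-unanimity operation, by $x\oplus y\oplus z$, by $x\vee(y\wedge\neg z)$, or by $x\wedge(y\vee\neg z)$.*

**Proof.** The first two cases give edge operations. In the third, take
$$t=x_1\vee x_2,\qquad P_1=y\vee(x_1\wedge\neg x_2),\qquad P_2=y\vee(x_2\wedge\neg x_1).$$
The fourth case is dual.

By Post's classification, every other idempotent clone is contained in the clone generated by $x\vee(y\wedge z)$ or in its dual. The former preserves the order relation and all positive clauses. Suppose that it had an SU system. Lemma 1, applied to the relation $\ge$ with $a=0$ and $c=1$, would give $t(0,\dots,1,\dots,0)=0$ for every position of the $1$. Then $t$ would not preserve $x_1\vee\dots\vee x_m$. The dual case is symmetric. ∎

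Thus the basis of all positive clauses is learnable, while under (PRG) adding the single relation $x\le y$ makes it unpredictable. In both bases, every finite part has a near-unanimity polymorphism.
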